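# On the Width Needed for Optimal Interpolation in Random Features Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model can fit noisy labels exactly and still predict well only if it contains a good interpolator. Oravkin and Rebeschini gave a formula for the optimal response-linear interpolator in random features regression, but did not determine its risk. We determine this risk for $N$ ReLU features and $n$ inputs drawn uniformly from the sphere in $\mathbb R^d$, with $d$ fixed. We also prove matching lower bounds for all interpolators, including those that know the signal and the noise. The excess risk can vanish if and only if $N\gg n^{3/2}$ for $d=2$, $N\gg n\sqrt{\log n}$ for $d=3$, and $N\gg n$ for $d\ge4$. In the last case, fitting noise of variance $\sigma^2$ costs $(1+o(1))\sigma^2n/N$, which matches the known lower bound for arbitrary feature maps, including its constant. In contrast, for $d\ge3$ the minimum-norm interpolator is inconsistent at every width.

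## 1 Introduction

Most explanations of why interpolation can be harmless rely on high-dimensional inputs. This is the case for the analysis of linear regression by Bartlett et al. (2020) and of random features regression by Mei and Montanari (2022). In fixed dimension, local interpolating rules can be consistent (Belkin et al., 2019), but minimum-norm interpolation in Sobolev spaces is not (Rakhlin and Zhai, 2019; Buchholz, 2022). Haas et al. (2023) extended this negative result to the kernels of infinitely wide ReLU networks, and restored consistency by changing the activation with the sample size. Park et al. (2025) keep the ReLU activation and a finite width, but ask only that the training error tend to zero.

A second line of work considers the best interpolator in a model. Muthukumar et al. (2020) bounded the risk of an oracle that knows the signal and the noise. With $N$ Gaussian features and $N\gg n$, its excess risk is of order $\sigma^2n/N$. They note that the independence between features which the Gaussian case provides is unavailable when low-dimensional inputs are lifted to many features. Holzmüller (2021) proved that the expected cost of fitting the noise is at least $\sigma^2n/(N+1-n)$ for every nondegenerate feature map. Oravkin and Rebeschini (2021) found the optimal interpolator among those that are linear in the response and may use population covariances. For random features, they compared it numerically with the minimum-norm interpolator.

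In this paper, we ask how small the risk of their interpolator is, and how much any other interpolator could improve on it. For ReLU features on the sphere, the answer is as follows.

| Dimension | Cost of fitting the noise, divided by $\sigma^2$ | Vanishing excess risk is possible if and only if |
|---|---|---|
| $d=2$ | infinite if $N\ll n^{3/2}$, of order $n/N$ if $N\gg n^{3/2}$ | $N\gg n^{3/2}$ |
| $d=3$ | of order $n/N+(n/N)^2\log n$ if $N\ge C_dn$ | $N\gg n\sqrt{\log n}$ |
| $d\ge4$ | of order $n/N$ if $N\ge C_dn$, asymptotic to $n/N$ if $N\gg n$ | $N\gg n$ |

Could an interpolator that is nonlinear in the response, or that sees the noise, do with fewer features? It cannot. The lower bounds hold for the oracle, and the interpolator of Oravkin and Rebeschini attains them.

Is a diverging ratio $N/n$ enough, as it is for Gaussian features? It is enough exactly when $d\ge4$. For $d=3$ there are widths with $N/n\to\infty$ at which the data can be interpolated, and yet the risk of every interpolator tends to infinity.

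## 2 Problem setup

Fix $d\ge2$. Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ with its uniform probability measure. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the norm of $L^2(\mathbb S)$ or the operator norm of a matrix. The inputs $x_1,\dots,x_n$, which form the rows of $X$, and the weights $\theta_1,\dots,\theta_N$ are uniform on $\mathbb S$. The responses are
$$y_i=f^\star(x_i)+\xi_i,\qquad f^\star(x)=w^\star\cdot x.$$
The $\xi_i$ are centred with variance $\sigma^2>0$, and $w^\star$ is centred with a fixed positive definite covariance $r^2\Phi/d$. All these variables are independent, and $\delta=r^2/\sigma^2$.

The features are $\phi_\theta(x)=\max(\theta\cdot x,0)$. Put $z(x)=(\phi_{\theta_j}(x))_{j\le N}$ and $f_a(x)=a^Tz(x)$. Let $Z$ have rows $z(x_i)$, and let $\Sigma_z=\mathbb E_x\,z(x)z(x)^T$ and $\Sigma_{zx}=\mathbb E_x\,z(x)x^T$. Up to scaling, this is the model in Section 6 of Oravkin and Rebeschini (2021), with the ReLU activation. Almost surely the features have distinct kinks, so their span $V$ has dimension $N$.

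The excess risk of an estimator $a$, given the inputs and the weights, is
$$\mathcal E(a)=\mathbb E_{\xi,w^\star}\|f_a-f^\star\|^2.$$
We let $n\to\infty$ with $N=N(n)\ge n$. The matrix $Z$ is rank deficient with positive probability, so our results are stated in probability. We write $A_n=\Omega_P(b_n)$ if $b_n/A_n=O_P(1)$. The constants $c,C>0$ may depend on $d$ and may change from line to line.

## 3 Interpolators

An interpolator is any $a$ with $Za=y$. It may depend on $w^\star$ and $\xi$. The minimum-norm interpolator is $a_{\ell_2}=Z^\dagger y$. Put $G=Z\Sigma_z^{-1}Z^T$.

**Definition 1** (Oravkin and Rebeschini, 2021, Propositions 4 and 5)**.** The *optimal response-linear interpolator* is
$$a_O=a_0+\Sigma_z^{-1}Z^TG^{-1}(y-Za_0),\qquad a_0=\Sigma_z^{-1}\Sigma_{zx}\widehat w,$$
where $\widehat w=\Phi X^T(\frac d\delta I_n+X\Phi X^T)^{-1}y$ is the best linear estimator of $w^\star$.

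**Definition 2.** The *noise cost* is $T=\operatorname{Tr}(G^{-1})$. If $\operatorname{rank}Z<n$, interpolation fails with positive probability over the noise, and we set $T$ and the risk of every interpolator to $+\infty$.

The reproducing kernel of $V\subset L^2(\mathbb S)$ is $K(x,x')=z(x)^T\Sigma_z^{-1}z(x')$. It satisfies $\int K(x,x)\,dx=N$, and $G$ is the Gram matrix of the functions $K_{x_i}=K(x_i,\cdot)$. Writing $f(X)=(f(x_i))_{i\le n}$, we have
$$(G^{-1})_{ii}=\min\{\|f\|^2:f\in V,\ f(X)=e_i\}=\operatorname{dist}\big(K_{x_i},\operatorname{span}\{K_{x_l}:l\ne i\}\big)^{-2}.\tag{1}$$

## 4 Main results

We first show that knowledge of the signal and the noise gives almost no advantage over $a_O$.

**Proposition 1.** Every interpolator satisfies $\mathcal E(a)\ge\sigma^2T$. Moreover,
$$\mathcal E(a_O)=(1+o_P(1))\,\sigma^2T+O_P(1/n).$$

It therefore suffices to study $T$. We begin with the lower bounds. The first is the known one, and is included for comparison.

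**Proposition 2.**

1. For every $d$, $T=\Omega_P(n/N)$.
2. For $d=3$, $T=\Omega_P(n^2\log n/N^2)$.
3. For $d=2$, $\mathbb P(T<\infty)\le e^{-cn^3/N^2}+e^{-cn}$.

These bounds are attained. Put $\Lambda=\log n$ if $d=3$ and $\Lambda=1$ if $d\ge4$.

**Proposition 3.** For $d\ge3$ there is a constant $C_d$ such that, if $N\ge C_dn$,
$$T=O_P\Big(\frac nN+\Lambda\frac{n^2}{N^2}\Big).$$
For $d=2$, if $N/n^{3/2}\to\infty$, then $T=O_P(n/N)$.

Propositions 1–3 give the three thresholds of the introduction. When the term $n/N$ dominates, we also obtain its constant.

**Proposition 4.** If $d\ge3$ and $N/(n\Lambda)\to\infty$, then $T=(1+o_P(1))\,n/N$. Consequently,
$$\mathcal E(a_O)=(1+o_P(1))\frac{\sigma^2n}{N}+O_P(1/n).$$

The following picture guides the proofs. The space $V$ resolves lengths down to $h=N^{-1/(d-1)}$. Fitting an isolated label costs about $1/N$, and separating two inputs at distance $\rho<h$ costs about $(h/\rho)^2/N$. Summing over pairs leads to $\int\rho^{-2}\rho^{d-2}\,d\rho$, which converges at zero for $d\ge4$ and diverges logarithmically for $d=3$. For $d=2$, the obstruction is three inputs falling between two consecutive kinks.

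The main difficulty is that the upper bound cannot lose a logarithm. Random weights leave holes, and random inputs form clusters. Arguments based on the largest hole, or on the matrix Chernoff inequality, require at least $N\gtrsim n\log n$, which is above the threshold for every $d\ge3$. We instead combine nearby features into independent functions that resemble the ridgelets of Candès (1999). We then use a matrix inequality that requires control of only $\log N$ of them at a time.

The lower bound for $d=3$ rests on an averaged Bernstein inequality for $V$. Bernstein inequalities for spherical basis functions are known in terms of the minimal separation of the centres (Mhaskar et al., 2010). Random weights are too poorly separated for those bounds to give the threshold.

## 5 Comparison of interpolators

### 5.1 Inconsistency of the minimum-norm interpolator

The next result is a finite-width counterpart of the kernel lower bounds cited in the introduction. Like them, it uses that a function of small norm cannot fit noise with narrow spikes.

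**Proposition 5.** For $d\ge3$ and every sequence $N\ge n$, $\mathcal E(a_{\ell_2})=\Omega_P(1)$.

For $d\ge4$ and $C_dn\le N\le n^2$, it follows that $\mathcal E(a_{\ell_2})/\mathcal E(a_O)=\Omega_P(N/n)$. Oravkin and Rebeschini obtained an unbounded ratio in linear regression by letting the input covariance degenerate. With random features, it occurs for isotropic inputs.

### 5.2 Diverging risk of every interpolator

Let $d=3$ and $N=\lceil n(\log n)^{1/4}\rceil$. Then $N/n\to\infty$, and by Proposition 3 the data can be interpolated with probability tending to one. By Propositions 1 and 2, every interpolator has excess risk $\Omega_P(\sqrt{\log n})$. For Gaussian features with the same covariance $\Sigma_z$, the matrix $G$ would be Wishart, with $\mathbb ET=n/(N-n-1)\to0$. A Gaussian model of the features therefore predicts vanishing noise cost where the true cost diverges.

## 6 Conclusion

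We found the width at which ReLU random features can interpolate noise harmlessly, in every fixed dimension. The optimal response-linear interpolator succeeds whenever any interpolator does.

Our constants depend on $d$, and the upper bound does not cover $n\le N<C_dn$. For $d\ge4$, it remains open whether $T$ stays bounded at every fixed ratio $N/n>1$.

## A Supplementary Material

### A.1 Proof of Proposition 1

We prove that $\sigma^2T$ bounds the risk of every interpolator from below, and that $a_O$ nearly attains it.

*Proof.* Let $P$ and $P_0$ be the orthogonal projections onto $V$ and onto $\{f\in V:f(X)=0\}$. Put $g=f^\star-Pf^\star$. If $f\in V$ interpolates, then $f-Pf^\star$ takes the values $\xi+g(X)$ at the inputs. Hence
$$\|f-f^\star\|^2=\|g\|^2+(\xi+g(X))^TG^{-1}(\xi+g(X))+\|P_0(f-f^\star)\|^2.$$
The expectation of the middle term over $\xi$ lies between $\sigma^2T$ and $(\sigma^2+|g(X)|^2)T$. This proves the lower bound.

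Let $\widehat f(x)=\widehat w\cdot x$. The function $f_{a_O}$ is $P\widehat f$ plus a combination of the $K_{x_i}$, so for $a_O$ the last term is at most $\|\widehat f-f^\star\|^2$. Its expectation is at most that of least squares, namely $\sigma^2\operatorname{Tr}((X^TX)^{-1})/d=O_P(1/n)$.

Since $\mathbb E|g(X)|^2=n\,\mathbb E\|g\|^2$, it remains to show that $\mathbb E\|g\|^2=o(1/N)$. We have $f^\star=\mathbb E_\theta[2d\,(w^\star\cdot\theta)\phi_\theta]$. Replace this expectation by the average over the second half of the weights, and subtract the projection of the resulting error onto the span $V'$ of the first half of the features. This gives
$$\mathbb E\|g\|^2\le \frac{C\,\mathbb E|w^\star|^2}{N}\,\mathbb E\operatorname{dist}(\phi_\theta,V')^2\le\frac{C\,\mathbb E|w^\star|^2}{N}\,\mathbb E\min_{j\le N/2}|\theta-\theta_j|^2=o(1/N).\qquad\square$$

### A.2 Interpolation at scattered points

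Here $k=d-1\ge2$. We put
$$h=N^{-1/k},\qquad s=(k+3)/2,\qquad m=2d+2,$$
and assume that $N$ is large. Let $\Pi_\ell$ be the projection onto the spherical harmonics of degree $\ell$, a space of dimension $d_\ell\le C(1+\ell)^{k-1}$. Put $\|F\|_{H^t}^2=\sum_\ell(1+\ell)^{2t}\|\Pi_\ell F\|^2$. Let $\mathcal P_j$ be the polynomials of degree at most $j$, restricted to $\mathbb S$. Let $Q_\ell$ be the Gegenbauer polynomial of the sphere, with $Q_\ell(1)=1$.

For a function or a measure $\nu$, put $\mathcal R\nu(x)=\int\phi_\theta(x)\,d\nu(\theta)$. The operator $\mathcal R$ acts on degree $\ell$ by a scalar $\lambda_\ell$, and (Bach, 2017, Appendix D)
$$|\lambda_\ell|\asymp(1+\ell)^{-s}\ \text{ for even }\ell,\qquad\lambda_\ell=0\ \text{ for odd }\ell\ge3.\tag{2}$$
Thus for every even $F\in H^s$ there is an even $\widetilde F\in L^2$ with
$$\langle\widetilde F,\phi_\theta\rangle=F(\theta)\ \text{ for all }\theta,\qquad\|\widetilde F\|\le C\|F\|_{H^s}.\tag{3}$$
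If the pair $(x,x')$ has a rotation-invariant law, integration along the geodesic between the two points gives
$$\mathbb E\big[(f(x)-f(x'))^2\ \big|\ |x-x'|=\rho\big]\le C\rho^2\|\nabla f\|^2.\tag{4}$$

Write $B(\omega,t)=\{x\in\mathbb S:|x-\omega|\le t\}$. Choose a maximal family $\omega_1,\dots,\omega_M$ with $|\omega_q\pm\omega_{q'}|\ge h$ for $q\ne q'$. Then $M\asymp N$, and the caps $\pm B(\omega_q,h)$ cover $\mathbb S$. With $B_q=B(\omega_q,4h)$, the caps $\pm B_q$ have bounded overlap. Fix $(C/h)$-Lipschitz functions $\chi_q\ge0$, supported in $B(\omega_q,2h)$, such that $\sum_q(\chi_q(x)+\chi_q(-x))=1$.

**Lemma 1.** Let $k/2<t\le j\le m$. If each signed measure $\nu_q$ is supported in $B_q$ and annihilates $\mathcal P_j$, then
$$\Big\|\sum_q\nu_q\Big\|_{H^{-t}}^2\le C_t\,h^{2t-k}\sum_q\|\nu_q\|_{TV}^2.$$

*Proof.* Cover $\mathbb S$ by $2d$ charts, each of which deletes one coordinate. Polynomials of degree $j$ in these charts belong to $\mathcal P_j$. Each $B_q$ lies in a cube of side $Ch$ in one chart, and these cubes have bounded overlap. On such a cube, the Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give, after scaling,
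$$\inf_{p\in\mathcal P_j}\sup|F-p|\le C_t\,h^{t-k/2}|F|_{H^t(\text{cube})}.$$
The squares of these seminorms sum to at most $C_t\|F\|^2_{H^t}$. The claim follows by Cauchy–Schwarz and duality. $\square$

Consider points $x_1,\dots,x_n$, no two of them equal or antipodal. Let $X_q=\{\pm x_1,\dots,\pm x_n\}\cap B_q$ and $n_q=|X_q|$. Let $\tau_q$ be the *second* smallest of the pairwise distances in $X_q$, with $\tau_q=\infty$ if $n_q\le2$. We view $u\in\mathbb R^n$ as the even function $u(\pm x_i)=u_i$, and define
$$D_q(u)=\sum_{\zeta\in X_q}u(\zeta)^2+\sum_{\zeta\ne\zeta'\in X_q}h^2\,\frac{(u(\zeta)-u(\zeta'))^2}{|\zeta-\zeta'|^2},\qquad W_q=C_1^{\,n_q}\Big(1+\frac h{\tau_q}\Big).$$
Here $C_1\ge1$ is a sufficiently large constant.

**Lemma 2.** For every $u\in\mathbb R^n$ there is a smooth even function $F$, orthogonal to $\mathcal P_m$, with $F(X)=u$ and
$$\|F\|_{H^s}^2+h^{-2s-2m}\|F\|^2_{H^{-m}}\le Ch^{-3}\sum_qW_qD_q(u).$$

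*Proof.* Fix a smooth function $\eta$ that equals $1$ on $[0,1/4]$, vanishes on $[1,\infty)$, and satisfies $\int_0^1\eta(t)t^{j+k/2-1}dt=0$ for $0\le j\le m+1$. Define the bumps
$$\beta_{\zeta,\tau}(x)=\eta\big(|x-\zeta|^2/\tau^2\big)\big(1-|x-\zeta|^2/4\big)^{1-k/2}.$$
The density of $t=|x-\zeta|^2$ is proportional to $t^{k/2-1}(1-t/4)^{k/2-1}$. Hence $\beta_{\zeta,\tau}$ is orthogonal to $\mathcal P_{m+1}$. Its derivatives of order $j$ are $O(\tau^{-j})$.

For each $q$ we build a function $F_q$, supported in $B_q$, that equals $\chi_qu$ on $X_q$. For a function $v$ on $X_q$, put $L(v)=\max|v|+h\operatorname{Lip}(v)$. Then $L(\chi_qu)\le C\sqrt{D_q(u)}$.

If the closest pair of $X_q$ is at distance at most $h/4$, we first fit both of its values. For this we use the bump of radius $h/2$ centred at the midpoint of the pair, multiplied by an affine function. On the support of the bump, this affine function has size $O(L(\chi_qu))$ and slope $O(L(\chi_qu)/h)$. The term is zero unless the pair meets the support of $\chi_q$, so it is supported in $B(\omega_q,3h)$. We declare the pair fitted. In all cases, we also declare fitted the points outside $B(\omega_q,3h)$, where the residual is zero.

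We treat the remaining points one at a time. Let $v$ be the current residual and $\zeta$ the next point. Let $\tau$ be the minimum of $h$ and the distance from $\zeta$ to the fitted points. Since $v$ vanishes at the fitted points, $|v(\zeta)|\le L(v)\tau/h$. Adding $v(\zeta)\beta_{\zeta,\tau}$ fits $\zeta$, preserves the fitted values, and multiplies $L(v)$ by at most $C$. Also $\tau\ge\min(h/4,\tau_q)$.

Thus $F_q=\sum_ic_{qi}b_{qi}$ has at most $n_q$ terms. Each $b_{qi}$ is orthogonal to $\mathcal P_m$, is supported in a cap of radius $\tau_{qi}$ inside $B_q$, and has derivatives of order $j\le d$ bounded by $C\tau_{qi}^{-j}$. Moreover,
$$|c_{qi}|\le C^{n_q}\sqrt{D_q(u)}\,\tau_{qi}/h,\qquad \min(h/4,\tau_q)\le\tau_{qi}\le h.$$

Put $F(x)=\sum_q(F_q(x)+F_q(-x))$, so that $F(X)=u$. For $t=0$ and $t=d$, bounded overlap gives
$$\|F\|_{H^t}^2\le C\sum_qn_q\sum_ic_{qi}^2\,\tau_{qi}^{k-2t}.$$
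This holds for arbitrary coefficients $c_{qi}$. By interpolation between weighted $\ell^2$ spaces, it therefore holds for $t=s$. Since $k-2s=-3$, the bound on $\|F\|_{H^s}$ follows. Finally, Lemma 1 gives
$$\|F\|_{H^{-m}}^2\le Ch^{2m+k}\sum_q\sup|F_q|^2\le Ch^{2m+k}\sum_qW_qD_q(u).\qquad\square$$

**Lemma 3.** Suppose that the points are independent and uniform, and that their number is $\bar n$ or is Poisson with mean $\bar n$, where $\bar n\le2N$. Then $\mathbb E(n_q^2W_q)^3\le C$, and for nonnegative functions $\varphi$,
$$\mathbb E\Big[W_q\sum_{\zeta\in X_q}\varphi(\zeta)\Big]\le C\bar n\int_{B_q}\varphi,\qquad\mathbb E\Big[W_q\sum_{\zeta\ne\zeta'\in X_q}\varphi(\zeta,\zeta')\Big]\le C\bar n^2\iint_{B_q^2}\varphi.$$

*Proof.* Given $n_q$, the points of $X_q$ are independent and uniform in $B_q$. Two distinct pairs are both at distance at most $th$ with probability at most $Ct^{2k}$. Since $2k>3$, we get $\mathbb E[(h/\tau_q)^3\mid n_q]\le Cn_q^4$.

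Now fix one pair. The ratio $h/\tau_q$ is at most the sum of $h/|\zeta-\zeta'|$ over the other pairs. Since $k\ge2$, each summand has bounded expectation given the positions of the fixed pair. So the conditional expectation of $W_q$, given $n_q$ and one or two of the points, is at most $C^{n_q}$.

The count $n_q$ is binomial or Poisson with mean $\mu=2\bar n|B_q|\le C$, where $|B_q|$ is the measure of the cap. For every constant $A$ and $j\in\{0,1,2\}$, it satisfies $\mathbb E[A^{n_q}\binom{n_q}{j}]\le C_A\mu^j$. The three claims follow. $\square$

### A.3 Proof of Proposition 2

We prove the three lower bounds in turn.

*Proof of part 1.* We have $T\ge n^2/\operatorname{Tr}G$ and $\mathbb E\operatorname{Tr}G=nN$. Apply Markov's inequality. $\square$

*Proof of part 2.* Let $\Gamma=\sum_j\|\nabla b_j\|^2$, where $(b_j)$ is an orthonormal basis of $V$. We first prove the averaged Bernstein inequality
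$$\mathbb E\,\Gamma\le CNh^{-2}.\tag{5}$$
We have $\Gamma=\sum_\ell\ell(\ell+k-1)\sum_Y\|PY\|^2$, where $Y$ runs over an orthonormal basis of the harmonics of degree $\ell$. The degrees $\ell\le1/h$ contribute at most $CNh^{-2}$. The larger odd degrees contribute nothing, by (2).

For even $\ell$, apply Lemma 2 at the points $\theta_j$ with the values $\lambda_\ell Y(\theta_j)=\langle Y,\phi_{\theta_j}\rangle$. The function $\widetilde F$ in (3) then satisfies $P\widetilde F=PY$. Hence
$$\|PY\|^2\le Ch^{-3}\lambda_\ell^2\sum_qW_qD_q(Y).$$
The addition formula gives
$$\sum_YY(\zeta)^2=d_\ell,\qquad\sum_Y(Y(\zeta)-Y(\zeta'))^2\le Cd_\ell\min(1,\ell^2|\zeta-\zeta'|^2).$$
Also $\ell^2\lambda_\ell^2d_\ell\le C\ell^{-2}$. Summing over $\ell>1/h$, we obtain
$$\Gamma\le CNh^{-2}+Ch^{-2}\sum_qW_q\Big(n_q+\sum_{\zeta\ne\zeta'\in X_q}\frac h{|\zeta-\zeta'|}\Big).$$
Lemma 3 with $\bar n=N$ proves (5). For $d=3$, it reads $\mathbb E\Gamma\le CN^2$.

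Let $x_{i'}$ be the input nearest to $x_i$, and put
$$\rho_i=|x_i-x_{i'}|,\qquad\Delta_i=\|K_{x_i}-K_{x_{i'}}\|^2,\qquad\gamma_i=\min(\rho_i^{-2},n^{3/2}).$$
By (1) and Cauchy–Schwarz,
$$T\ge\sum_i\Delta_i^{-1}\ge\Big(\sum_i\gamma_i\Big)^2\Big/\sum_i\gamma_i^2\Delta_i.\tag{6}$$
Since $\mathbb P(\rho_i^{-2}>t)\asymp\min(1,n/t)$, we have $\mathbb E\sum_i\gamma_i\asymp n^2\log n$. A point is the nearest neighbour of boundedly many others, so resampling one input changes $\sum_i\gamma_i$ by at most $Cn^{3/2}$. By the Efron–Stein inequality, the variance of this sum is at most $Cn^4$. Hence $\sum_i\gamma_i\ge cn^2\log n$ with probability tending to one.

The pair $(x_i,x_{i'})$ has a rotation-invariant law and is independent of the weights. Moreover, $\Delta_i=\sum_j(b_j(x_i)-b_j(x_{i'}))^2$. By (4) and (5), $\mathbb E[\Delta_i\mid\rho_i]\le C\rho_i^2N^2$. Since $\gamma_i\rho_i^2\le1$, the denominator in (6) has expectation at most $CN^2n^2\log n$. Markov's inequality finishes the proof. $\square$

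*Proof of part 3.* The kinks cut the circle into $2N$ arcs, and all features are linear on each arc. Three inputs in one arc force $\operatorname{rank}Z<n$. Outside an event of probability $e^{-cn}$, the inputs contain a Poisson sample of mean size $n/2$.

Given the weights, let $\mu_j$ be the expected number of points of this sample in arc $j$. No arc contains three points with probability $\exp\sum_j\varphi(\mu_j)$, where $\varphi(\mu)=-\mu+\log(1+\mu+\mu^2/2)$. This function is concave, and is at most $-\mu^3/15$ on $[0,1]$. Hence $\sum_j\varphi(\mu_j)\le2N\varphi(n/(4N))\le-cn^3/N^2$. $\square$

### A.4 A matrix inequality

The next lemma is a version of the inequality of Rudelson (1999), with $\log n$ times the norm of the largest summand replaced by the largest norm of a sum of $\log n$ summands. Norms of partial sums also play a central role in Adamczak et al. (2010). The proof uses the standard splitting of multiplication by a random sign into creation and annihilation operators.

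**Lemma 4.** Let $A_1,\dots,A_M$ be independent, bounded, positive semidefinite $n\times n$ random matrices. Put $A=\sum_qA_q$ and suppose that $\mathbb EA=I_n$. For a positive integer $p\ge\log n$, put
$$\kappa=\max_{|I|\le p}\Big\|\sum_{q\in I}A_q\Big\|.$$
If $(\mathbb E\kappa^{2p})^{1/(2p)}\le10^{-3}$, then $\mathbb P(\|A-I_n\|>1/2)\le4^{-p}$.

*Proof.* Fix the matrices. Let $\epsilon_q$ be independent uniform signs and let $A_\epsilon=\sum_q\epsilon_qA_q$. Expand an $\mathbb R^n$-valued function of the signs as $f=\sum_If_I\epsilon_I$, where $\epsilon_I=\prod_{q\in I}\epsilon_q$. Multiplication by $A_\epsilon$ equals $U+U^*$, where
$$Uf=\sum_I\sum_{q\notin I}A_qf_I\,\epsilon_{I\cup\{q\}}.$$
If $f$ and $g$ have degree at most $p$, Cauchy–Schwarz gives
$$\langle g,Uf\rangle^2\le\Big(\sum_I\sum_{q\in I}g_I^TA_qg_I\Big)\Big(\sum_I\sum_{q\notin I}f_I^TA_qf_I\Big)\le\kappa\|A\|\,\mathbb E_\epsilon|g|^2\,\mathbb E_\epsilon|f|^2.$$
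So multiplication by $A_\epsilon$ has norm at most $2\sqrt{\kappa\|A\|}$ on functions of degree less than $p$. Applying it $p$ times to each coordinate vector yields $\mathbb E_\epsilon\operatorname{Tr}A_\epsilon^{2p}\le n(4\kappa\|A\|)^p$.

Let $t=(\mathbb E\|A-I_n\|^{2p})^{1/(2p)}$. Symmetrization and Cauchy–Schwarz give
$$t^2\le16\,n^{1/p}\big(\mathbb E(\kappa\|A\|)^p\big)^{1/p}\le16e\cdot10^{-3}(1+t).$$
Thus $t\le1/4$, and Markov's inequality applies. $\square$

### A.5 Proof of Proposition 3

We prove the upper bound first for $d\ge3$, and then for $d=2$.

*Proof for $d\ge3$.* By (1), adding inputs can only increase $(G^{-1})_{ii}$. We may therefore replace $X$ by a Poisson sample of mean size $2n$. With probability tending to one, this sample contains the original inputs and has at most $3n\le N$ points. The constants below do not depend on the choice of $C_d$.

**Step 1: independent functions in $V$.** For each $q$, independently, draw $\omega_q'$ uniformly from $B(\omega_q,h)$, and then a Poisson process of intensity $cN$ on the cap $B(\omega_q',h)$. For small $c$, bounded overlap shows that the union of these processes can be completed to a Poisson process of intensity $N/2$ on $\mathbb S$. So we can couple them, independently of $X$, to be disjoint subsets of the weights outside an event of probability $e^{-cN}$.

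Let $p_1,\dots,p_J$ be a basis of $\mathcal P_d$ that is orthonormal for the uniform probability measure on $B(\omega_q',h)$. These functions are bounded by $C$ on the cap. Indeed, in stereographic coordinates $t$, each is $(1+|t|^2)^{-d}$ times a polynomial of degree at most $2d$.

If the $q$th process has at least $J+1$ points, choose $J+1$ of them at random, call them $\vartheta_0,\dots,\vartheta_J$, and define a measure $\nu_q$ by
$$\nu_q(g)=\det\big[p_1(\vartheta_i),\dots,p_J(\vartheta_i),g(\vartheta_i)\big]_{i=0}^J.$$
This case has probability at least $c$. Otherwise put $\nu_q=0$. The measures $\nu_q$ are independent, annihilate $\mathcal P_d$, and have total variation at most $C$.

Put $\psi_q=h^{-3/2}\mathcal R\nu_q$, which belongs to $V$ when the coupling succeeds. Since $\nu_q$ annihilates linear functions, $\psi_q$ is even. Since it annihilates constants and $\phi_\theta(x)$ is Lipschitz in both variables,
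$$\sup|\psi_q|+h\operatorname{Lip}(\psi_q)\le Ch^{-1/2}.\tag{7}$$
By (2) and Lemma 1 with $t=s$ and $t=s-1$, every $f=\sum_q\alpha_q\psi_q$ satisfies
$$\|f\|^2+h^2\|\nabla f\|^2\le C|\alpha|^2.\tag{8}$$

Let $S=\sum_q\psi_q(X)\psi_q(X)^T$. We have $v^TGv=\sup_{f\in V}(v^Tf(X))^2/\|f\|^2$. Choosing $\alpha_q=v^T\psi_q(X)$ in (8) gives
$$G\succeq cS.\tag{9}$$

**Step 2: the mean of $S$.** Put $\bar S=\mathbb E[S\mid X]$. We show that $\bar S$ is invertible and that
$$u^T\bar S^{-1}u\le\frac CN\sum_qW_qD_q(u)\quad\text{for all }u.\tag{10}$$

Let $\operatorname{dist}_\omega(g)$ be the root mean square distance from $g$ to $\mathcal P_d$ on $B(\omega,h)$. By the integral form of the Cauchy–Binet formula, the determinant in Step 1 has second moment $(J+1)!\operatorname{dist}_{\omega_q'}(g)^2$, given $\omega_q'$.

Take $g=\mathcal R\mu$ with $\mu=\sum_iv_i\delta_{x_i}$, so that $v^T\psi_q(X)=h^{-3/2}\nu_q(g)$. The function $g$ is the sum of an even and a linear function, so $\operatorname{dist}_\omega(g)$ is even in $\omega$. Since the caps $\pm B(\omega_q,h)$ cover $\mathbb S$,
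$$v^T\bar Sv\ge ch^{-k-3}\int\operatorname{dist}_\omega(g)^2\,d\omega=ch^{-k-3}\sum_\ell w_\ell\lambda_\ell^2\|\Pi_\ell\mu\|^2.\tag{11}$$
The multipliers $w_\ell\in[0,1]$ exist because the integral is a rotation-invariant quadratic form in $g$, bounded by $\|g\|^2$. We claim that
$$w_\ell\ge c\min(1,h\ell)^{2m}\qquad\text{for }\ell>d.\tag{12}$$

Let $\vartheta,\vartheta'$ be independent and uniform in a cap of radius $h$. The addition formula gives
$$1-w_\ell=\sum_{i\le J}\mathbb E\big[p_i(\vartheta)p_i(\vartheta')Q_\ell(\vartheta\cdot\vartheta')\big].$$
We have $|Q_\ell(\cos t)|\le C(\ell t)^{-(k-1)/2}$ for $0<t\le\pi/2$ (Szegő, 1975, Theorem 7.32.2). Hence $1-w_\ell\le C(h\ell)^{-(k-1)/2}$. This proves (12) when $h\ell\ge C_0$, for a constant $C_0\ge1$.

Suppose that $d<\ell\le C_0/h$. Take a smooth nonnegative zonal bump $\chi$ of height one, centred at $\omega$, with geodesic radius $h/(2C_0)$. Bernstein's inequality gives $Q_\ell(\cos t)\ge1-\ell t\ge1/2$ on its support. With $\Delta_{\mathbb S}$ the spherical Laplacian, the function
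$$\beta=h^m\prod_{j=0}^d\big(\Delta_{\mathbb S}+j(j+k-1)\big)\chi$$
is bounded by $C$, supported in $B(\omega,h)$, and orthogonal to $\mathcal P_d$. For a harmonic $Y$ of degree $\ell$, the Funk–Hecke formula now gives
$$\operatorname{dist}_\omega(Y)\ge ch^{-k}|\langle\beta,Y\rangle|\ge c(h\ell)^m|Y(\omega)|.$$
Squaring and integrating over $\omega$ completes the proof of (12).

For even $\ell>d$, (2) and (12) imply $w_\ell^{-1}\lambda_\ell^{-2}\le C(\ell^{2s}+h^{-2s-2m}\ell^{-2m})$. Let $F$ be given by Lemma 2. Then $v^Tu=\int F\,d\mu$. By Cauchy–Schwarz and (11),
$$(v^Tu)^2\le Ch^{k+3}\,(v^T\bar Sv)\,h^{-3}\sum_qW_qD_q(u).$$
This holds for all $u$ and $v$, which proves (10).

**Step 3: concentration of $S$.** We apply Lemma 4, given $X$, with $p=\lceil\log N\rceil$ and
$$A_q=\bar S^{-1/2}\psi_q(X)\psi_q(X)^T\bar S^{-1/2}.$$
Then $\kappa$ is the supremum of $f(X)^T\bar S^{-1}f(X)$ over $f=\sum_q\alpha_q\psi_q$, where $\alpha$ is a unit vector with at most $p$ nonzero entries.

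By Lemma 3, the event $\Omega=\{\max_qn_q^2W_q\le N^{2/5}\}$ has probability $1-O(N^{-1/5})$. Condition on the functions $\psi_q$, fix $\alpha$, and put
$$\Xi_q=W_qD_q(f(X))\,\mathbf 1\{n_q^2W_q\le N^{2/5}\}.$$
By (7) and $h^{-1}\le N^{1/2}$, we have $0\le\Xi_q\le b:=CpN^{9/10}$. By Lemma 3, (4) and (8),
$$\mathbb E\sum_q\Xi_q\le Cn\|f\|^2+Cn^2h^{k+2}\|\nabla f\|^2\le Cn.$$

Split the indices into boundedly many classes, within each of which the sets $B_q\cup(-B_q)$ are disjoint. The $\Xi_q$ in one class are independent, and $\mathbb Ee^{\Xi_q/b}\le e^{2\mathbb E\Xi_q/b}$. Therefore
$$\mathbb P\Big(\sum_q\Xi_q>Cn+Cbt\Big)\le Ce^{-t}.$$

The sum $\sum_q\Xi_q$ is a quadratic form in $\alpha$. On each support of size $p$, its supremum is at most twice its maximum over a $1/4$-net. These nets have at most $(9M)^p$ points in total. A union bound and (10) give
$$\mathbb P\big(\Omega\cap\{N\kappa>Cn+Cb(p\log N+t)\}\big)\le e^{-t}.$$
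Hence $(\mathbb E\kappa^{2p}\mathbf 1_\Omega)^{1/(2p)}\le Cn/N+o(1)$. Choose $C_d$ so that this is eventually at most $10^{-3}/2$. By Markov's inequality, the hypothesis of Lemma 4 holds for all $X$ outside a set of probability $4^{-p}+o(1)$. We conclude that
$$\mathbb P(S\succeq\bar S/2)\to1.\tag{13}$$

**Step 4: the trace.** By (9), (10) and (13), with probability tending to one,
$$N(G^{-1})_{ii}\le C\sum_qW_qD_q(e_i)\le C_2+R_i\quad\text{for all }i.\tag{14}$$
The constant $C_2\ge2$ accounts for the caps with $n_q=1$, and $R_i\ge0$ is the contribution of the other caps. We have
$$\sum_iR_i\le C\sum_qW_q\sum_{\zeta\ne\zeta'\in X_q}\frac{h^2}{|\zeta-\zeta'|^2}.$$
With probability tending to one, all these distances exceed $n^{-2}$. By Lemma 3, the sum restricted to such pairs has expectation at most
$$Cn^2h^2\int_{n^{-2}<\rho<8h}\rho^{k-3}\,d\rho\le C\Lambda n^2/N.$$
Thus
$$\sum_iR_i=O_P(\Lambda n^2/N),\tag{15}$$
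and summing (14) proves the claim. $\square$

*Proof for $d=2$.* Keep only the weights with angles in $(0,\pi)$, and order these angles as $\alpha_1<\alpha_2<\cdots$. Represent $\pm x$ by the angle $t\in[0,\pi)$ of its perpendicular. The linear relation between three consecutive weights gives an even hat function in $V$. It vanishes outside $[\alpha_{j-1},\alpha_{j+1}]$, equals $\sin(t-\alpha_{j-1})/\sin(\alpha_j-\alpha_{j-1})$ on the left gap, and has the analogous form on the right gap.

Let $I_i$ be the gap that contains the $i$th input. Let $I_i^+$ be its union with the two adjacent gaps, taken cyclically, and let $\ell_i$ be the length of $I_i^+$. Then $\mathbb E\ell_i^2\le C/N^2$. Outside an event of probability $O(n/N+n^3/N^2)+o(1)$, all gaps are shorter than $1$, no $I_i^+$ wraps around the angle $0$, and each $I_i^+$ contains at most one other input.

We bound (1) using the two hats centred at the ends of $I_i$. If $I_i^+$ contains no other input, a multiple of their sum gives $(G^{-1})_{ii}\le C\ell_i$.

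Let $E_i$ be the event that $I_i^+$ contains exactly one other input. Let $U_i|I_i|$ be the distance from the $i$th input to the nearest other input or end of $I_i$. If the other input lies in $I_i$, we use the combination of the hats that vanishes there. If it lies in an adjacent gap, we use the hat that vanishes on that gap. In both cases $(G^{-1})_{ii}\le C\ell_iU_i^{-2}$.

Given the weights, the other inputs and $I_i$, the $i$th input is uniform in $I_i$. So on $E_i$ the conditional probability of $U_i\le t$ is at most $4t$. Also $\mathbb P(E_i)\le Cn/N$ and $\mathbb E[\ell_i\mathbf 1_{E_i}]\le Cn/N^2$. Hence the probability that some $E_i$ occurs with $U_i\le n^{-1/2}$ is $O(n^{3/2}/N)=o(1)$, and
$$\mathbb E\sum_i\ell_iU_i^{-2}\,\mathbf 1\{E_i,\ U_i>n^{-1/2}\}\le Cn^{5/2}/N^2=o(n/N).$$
Since $\mathbb E\sum_i\ell_i\le Cn/N$, the claim follows. $\square$

### A.6 Proof of Proposition 4

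We prove that the diagonal of the kernel is asymptotically constant,
$$\mathbb E\int|K(x,x)-N|\,dx=o(N),\tag{16}$$
and then deduce the proposition.

*Proof.* We make two reductions for (16). First, the span of the even features $x\mapsto|\theta_j\cdot x|$ shares a subspace of codimension at most $d$ with $V$. Passing to these features therefore changes $K(x,x)$ by at most $2d$ in $L^1$. Second, replacing $N$ by a Poisson number of mean $N$ changes it by at most $\sqrt N$ in expected $L^1$ norm, since the spaces are nested. After these changes, rotation invariance gives $\mathbb EK(x,x)=N$ for every $x$.

Fix a small $\varepsilon>0$, and consider the Voronoi cells of a maximal $\varepsilon$-separated set in $\mathbb S$ modulo sign. Choose symmetric compact sets $\mathcal J_a$ in the interiors of the cells, with total measure at least $1-\varepsilon$. Choose smooth even cutoffs $0\le\eta_a\le1$ that equal one on $\mathcal J_a$ and have disjoint supports inside the cells. Let $V_a$ be the span of the features with weights in $\mathcal J_a$, with projection $P_a$ and kernel $K_a$. These kernels are independent.

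*The kernel is nearly a sum.* By (2), each $f\in V_b$ equals $\mathcal R\nu$ for an even measure $\nu$ on $\mathcal J_b$ with $\|\nu\|_{H^{-s}}\le C\|f\|$. For $\theta\in\mathcal J_a$ we have $\langle f,\phi_\theta\rangle=(\eta_a\mathcal R^2\eta_b\nu)(\theta)$. So (3) gives
$$\|P_af\|\le C\|\eta_a\mathcal R^2\eta_b\nu\|_{H^s}.$$
The kernel of $\mathcal R^2$ is proportional to $\sin t+(\pi-t)\cos t$, where $t$ is the angle between its arguments (Cho and Saul, 2009). It is smooth for $0<t<\pi$. Hence, for $a\ne b$, the operator $\eta_a\mathcal R^2\eta_b$ has a smooth kernel and is Hilbert–Schmidt from $H^{-s}$ to $H^s$. It follows that $\operatorname{Tr}(P_aP_b)\le C_\varepsilon$.

Expanding the square gives
$$\Big\|P-\sum_aP_a\Big\|_{HS}^2=\dim V-\sum_a\dim V_a+\sum_{a\ne b}\operatorname{Tr}(P_aP_b).$$
This has expectation at most $\varepsilon N+C_\varepsilon$. The operator $P-\sum_aP_a$ has rank at most $\dim V$, and its trace norm bounds the $L^1$ norm of its diagonal. Thus
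$$\mathbb E\int\Big|K(x,x)-\sum_aK_a(x,x)\Big|\,dx\le\sqrt{N(\varepsilon N+C_\varepsilon)}.\tag{17}$$

*The summands are small.* Fix $x$. By (3), $K_a(x,x)\le C\|F\|^2_{H^s}$ for every even $F$ that agrees with $|\theta\cdot x|$ at the weights in $\mathcal J_a$. If cell $a$ misses the band $\{\theta:|\theta\cdot x|\le h\}$, the choice $F(\theta)=\eta_a(\theta)|\theta\cdot x|$ gives $K_a(x,x)\le C_\varepsilon$.

For large $N$, at most $C\varepsilon^{1-k}$ cells meet the band. For these, write $|\theta\cdot x|=g_1(\theta)+g_2(\theta)$ with $g_1(\theta)=h\,\varphi(\theta\cdot x/h)$. Here $\varphi$ is a fixed smooth even function with $\varphi(t)=|t|$ for $|t|\ge1$.

The part of the band inside one cell has measure at most $C\varepsilon^{k-1}h$. So, for $N$ large in terms of $\varepsilon$, we have $\|\eta_ag_1\|^2_{H^j}\le C\varepsilon^{k-1}h^{3-2j}$ for $j=2$ and $j=d$. Interpolation gives $\|\eta_ag_1\|_{H^s}^2\le C\varepsilon^{k-1}N$.

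The function $g_2$ is supported in the band, is bounded by $Ch$, and is $C$-Lipschitz. By Lemma 2, its values at the weights in $\mathcal J_a$ can be interpolated with squared $H^s$ norm at most $Ch^{-1}\sum_qn_q^2W_q$. This sum runs over at most $C(\varepsilon/h)^{k-1}$ caps, and it only increases if $n_q$ and $W_q$ are computed from all the weights.

Lemma 3 and Minkowski's inequality now give $\mathbb EK_a(x,x)^2\le C\varepsilon^{2k-2}N^2$. By independence,
$$\operatorname{Var}\sum_aK_a(x,x)\le C\varepsilon^{k-1}N^2+C_\varepsilon.$$
Together with (17), this bounds the left side of (16) by $C\sqrt\varepsilon N+o(N)$. Since $\varepsilon$ is arbitrary, (16) holds.

We return to the original features. Let $P'$ be the projection onto the span of $K_{x_2},\dots,K_{x_n}$. Then $\mathbb E\|P'K_{x_1}\|^2=\mathbb E\operatorname{rank}P'\le n=o(N)$. By (1) and (16), $N(G^{-1})_{11}\to1$ in probability. By exchangeability and bounded convergence,
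$$\frac1n\sum_{i\le n}\min\big(N(G^{-1})_{ii},C_2\big)\to1\quad\text{in }L^1.$$
By (14) and (15), removing the truncation adds $O_P(\Lambda n/N)=o_P(1)$. $\square$

### A.7 Proof of Proposition 5

We prove that the variance of the minimum-norm interpolator stays bounded away from zero.

*Proof.* Let $N_0=\lceil C_dn\rceil$. If $N\le N_0$, the claim follows from Propositions 1 and 2. Otherwise, form $\lfloor N/N_0\rfloor$ disjoint groups of $N_0$ weights. Apply the construction of Section A.5 to each group, with $h=N_0^{-1/k}$ and the same enlarged sample $X$. The matrix $\bar S$ is the same for all groups.

Within a group, the measures $\nu_q$ have disjoint supports and bounded total variation. So the group contributes at least $ch^3S$ to $ZZ^T$. By (13) and Markov's inequality, with probability tending to one at least half of the groups contribute at least $ch^3\bar S$. Then (10) gives
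$$\big((ZZ^T)^{-1}\big)_{11}\le\frac C{Nh^3}\sum_qW_qD_q(e_1).$$
By Lemma 3 and exchangeability, $\sum_qW_q\sqrt{D_q(e_1)}$ has bounded expectation. Its square dominates the sum above, which is therefore $O_P(1)$. The left side equals $\min\{|a|^2:Za=e_1\}$, so it only decreases when the added inputs are removed. For the original sample, we obtain $|Z^\dagger e_1|^2=O_P(N^{-1}h^{-3})$.

Let $f_i$ be the function with coefficients $Z^\dagger e_i$. By (2), $\|\Pi_{>L}\phi_\theta\|^2\le CL^{-3}$. Cauchy–Schwarz gives
$$|\Pi_{>L}f_1(x_1)|^2\le|Z^\dagger e_1|^2\sum_j|\Pi_{>L}\phi_{\theta_j}(x_1)|^2,$$
and the last sum has expectation at most $CNL^{-3}$.

Given $\varepsilon>0$, we can therefore choose $L=C_\varepsilon/h$ so that $|\Pi_{>L}f_1(x_1)|\le1/2$ with probability at least $1-\varepsilon$, for large $n$. Since $f_1(x_1)=1$, on this event
$$\tfrac14\le|\Pi_{\le L}f_1(x_1)|^2\le CL^k\|f_1\|^2,$$
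and so $\|f_1\|^2\ge c_\varepsilon/n$. By exchangeability and Markov's inequality, at least half of the $f_i$ satisfy this bound with probability at least $1-2\varepsilon$. On that event,
$$\mathcal E(a_{\ell_2})\ge\sigma^2\sum_i\|f_i\|^2\ge\sigma^2c_\varepsilon/2.\qquad\square$$
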